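\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FTT}{F_{\mathrm{TT}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Eckart--Young-type bounds for higher-order tensors with decaying correlations in the tensor-train format}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper the error of a best approximation of bounded tensor-train (TT) rank is estimated from both sides by the singular values of the unfoldings. For a real tensor of order $d$ and norm one, let $1-F$ be the smallest squared error, and let $S$ be the sum, over all unfoldings, of the squared singular values beyond the target rank. We define a computable correlation length $\xi\in[1,d-1]$ and prove that $F\le e^{-S/\xi}$. Consequently, the unmodified TT-rounding algorithm of Oseledets (2011) is quasi-optimal with constant $\sqrt{\xi+1}$, whatever the order, and this dependence on $\xi$ is asymptotically sharp. If no unfolding contributes more than $1/(20\xi\log(55\xi))$ to $S$, TT-rounding retains a squared norm of at least $e^{-2S}\ge F^{2\xi}$. This is an angle condition in which neither the order nor the ranks appear. Furthermore, every tensor satisfies $F\ge e^{-H}$, where $H$ is an entropy of its grouped singular values, and a polynomial-time algorithm achieves this bound. We bound $\xi$ independently of $d$ for Gaussian tensor trains with sufficiently large mode sizes and for products of nearest-neighbor kernels that are bounded above and below. For tensors with exponential clustering, such as unique ground states of gapped spin chains, the upper bound on $F$ and the quasi-optimality hold with $\xi$ replaced by a quantity that is logarithmic in the order and the inverse error.
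\end{abstract}

\section{Introduction}

We study the reduction of a tensor $A\in\R^{n_1\times\cdots\times n_d}$, with $d\ge3$ and $\|A\|=1$, to a prescribed TT-rank $r=(r_1,\dots,r_{d-1})$ with positive entries:
\begin{equation}\label{eq:problem}
1-F:=\min_{X\in\R^{n_1\times\cdots\times n_d}_{\le r}}\|A-X\|^2 .
\end{equation}
The feasible set consists of the tensors whose unfoldings $X^{<i>}\in\R^{n_1\cdots n_i\times n_{i+1}\cdots n_d}$ have rank at most $r_i$. It is a closed cone, so $F$ is the squared cosine of the angle between $A$ and this set. We call $F$ the \emph{fidelity}. Let $\sigma_{i,1}\ge\dots\ge\sigma_{i,r_i'}>0$ be the nonzero singular values of $A^{<i>}$, and put
\begin{equation}\label{eq:tails}
\eps_i:=\sum_{j>r_i}\sigma_{i,j}^2,\qquad p_i:=1-\eps_i,\qquad S:=\sum_{i=1}^{d-1}\eps_i .
\end{equation}

For matrices, the Eckart--Young theorem states that $1-F=S$. For tensors, \eqref{eq:problem} is solved approximately by TT-rounding \cite[Algorithm 2]{Ose}. Its output $\tilde X$ is an orthogonal projection of $A$, so its squared error is $1-\FTT$ with $\FTT:=\|\tilde X\|^2$. The classical estimates are \cite{Ose,VC}
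\begin{equation}\label{eq:classical}
\max_i\eps_i\ \le\ 1-F\ \le\ 1-\FTT\ \le\ S,
\end{equation}
which give the quasi-optimality constant $\sqrt{d-1}$. When $d$ is large, they leave two questions open. The first is whether the losses $\eps_i$ really add up, or whether a best approximation can avoid all but one of them. The second is what happens when $S\ge1$, where the last inequality is void.

The second question arises in the Riemannian rank-adaptive method (RRAM) of Vermeylen and Van Barel \cite{VVB}. They use TT-rounding as an approximate projection and prove the \emph{angle condition}
\begin{equation}\label{eq:VVB}
\FTT\ge\omega^2F,\qquad \omega^2=\prod_{i=2}^{d-1}\frac{r_i}{r_i'}\qquad(r\le r').
\end{equation}
This holds for every value of $S$. However, $\omega$ does not improve when the discarded singular values become small.

Other known improvements of \eqref{eq:classical} restrict the size of the error or change the algorithm. The constant is $1+o(1)$ for sufficiently small perturbations of a tensor of rank exactly $r$ \cite{CLX}. A factor $1+\eta$ is attained at output ranks that are larger by a factor of about $d/\eta$ \cite{MWZ}. By shrinking singular values, one can compress to rank $k$ while changing the inner products with all unit tensors of rank $r$ by at most $\sqrt{r/(k+1)}$ \cite{CC}. This guarantee is additive, like the one for rank one in \cite{Bak}, and therefore does not control very small fidelities. For ground states of spin chains, constant ranks are known to suffice for local accuracy \cite{DB}. For the Tucker analogues of TT-rounding, the classical dependence on the order is known to be sharp \cite{FG}.

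In this paper, we show that the accumulation of the losses is governed by a \emph{correlation length} $\xi\in[1,d-1]$. It is defined from the second singular values of the transfer operators of $A$, and it does not depend on $r$. For every $A$ and every $r$, we prove that
\begin{equation}\label{eq:main}
e^{-H}\ \le\ F\ \le\ e^{-S/\xi}
\qquad\text{and}\qquad
1-\FTT\ \le\ (\xi+1)(1-F).
\end{equation}
Here $H$ is the sum over $i$ of the entropies of the squared singular values of $A^{<i>}$, grouped in blocks of size $r_i$. The upper bound on $F$ is a strong converse: if $S$ is much larger than $\xi$, every tensor of rank at most $r$ is nearly orthogonal to $A$. If in addition $\max_i\eps_i\le1/(20\xi\log(55\xi))$, then
\begin{equation}\label{eq:main2}
S/\xi\ \le\ \log(1/F)\ \le\ \log(1/\FTT)\ \le\ 2S .
\end{equation}
Thus, on any class with bounded $\xi$, the singular values determine the best error up to a constant factor, uniformly in the order, the mode sizes and the ranks. The same is true of the exponent of the fidelity when each loss is small. The results concern the rank reduction step only; no claim is made on the convergence of a complete RRAM.

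Several ideas come from earlier work. For tensors that encode the paths of a Markov chain, the upper bound reduces to the hitting estimate for walks on expanders \cite{AKS,AFWZ}. Our proof extends that argument from sets of states to positive semidefinite matrices of low rank. Second singular values of symmetrized transfer operators are used to measure mixing in \cite{Tem}. The entropy bound is related, for $d=3$ and rank one, to an inequality of Plenio and Vedral \cite{PV}. Its candidates are obtained by inserting projectors between the factors of $A$, which is also the form of the stationary points in \cite{VVB}. The recursive blocking in Section~\ref{sec:cluster} is modeled on \cite{MPR}.

Section~\ref{sec:prelim} introduces the correlation length. The bounds \eqref{eq:main} and \eqref{eq:main2} are then proven in Section~\ref{sec:method}, followed by examples on their sharpness. Finally, Section~\ref{sec:classes} applies them to three classes of tensors.

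\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and a balanced form of the tensor-train decomposition (TTD). The correlation length is defined next. Lastly, both a best approximation and the output of TT-rounding are described by sequences of small matrices.

\subsection{Notation}

Inner products and norms of matrices and tensors are those of Frobenius, $\|\cdot\|_*$ is the nuclear norm, and logarithms are natural. For symmetric matrices, $Z\preceq Z'$ means that $Z'-Z$ is positive semidefinite. Two positive semidefinite matrices have a nonnegative inner product, and hence
\begin{equation}\label{eq:order}
0\preceq Z\preceq Z'\quad\Longrightarrow\quad \|Z\|^2\le\langle Z,Z'\rangle\ \text{ and }\ \|Z\|\le\|Z'\| .
\end{equation}
\emph{Bond} $i$ separates the modes $1,\dots,i$ from the modes $i+1,\dots,d$. If $i<j$, and the symmetric matrices $P$ and $Q$ act on the modes $1,\dots,i$ and $j+1,\dots,d$ respectively, we write
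\[
\cC(P,Q):=\langle A,(P\otimes I\otimes Q)A\rangle .
\]
Running times count arithmetic operations and SVDs, with $A$ given as a TTD.

\subsection{Balanced tensor-train decomposition}

Let $A^{<i>}=U_i\Sigma_iV_i^\top$ be a compact SVD, and put $L_i:=U_i\Sigma_i^{1/2}$ and $R_i:=V_i\Sigma_i^{1/2}$. We include $i=0$ and $i=d$, with $L_0=R_d=\Sigma_0=\Sigma_d=1$. Then
\[
A^{<i>}=L_iR_i^\top,\qquad L_i^\top L_i=R_i^\top R_i=\Sigma_i,\qquad \|\Sigma_i\|=1 .
\]
The range of $L_k$ lies in $\operatorname{range}(L_{k-1})\otimes\R^{n_k}$. Thus the rows of $L_k$ whose $k$th index is $a$ form a matrix $L_{k-1}B_k(a)$, with a unique $B_k(a)$. Comparing the unfoldings $k-1$ and $k$ shows that the corresponding columns of $R_{k-1}^\top$ form the matrix $B_k(a)R_k^\top$. In particular,
\[
A(a_1,\dots,a_d)=B_1(a_1)\cdots B_d(a_d).
\]
This is the canonical form of \cite{Vid}, with each $\Sigma_i$ split equally between its two neighbors. It is obtained from any TTD by orthogonalization and SVDs of the factors.

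\subsection{Correlation length}

On symmetric matrices, define the \emph{transfer operators}
\[
T_k(Z):=\sum_{a=1}^{n_k}B_k(a)^\top Z B_k(a),\qquad T_{i,j}:=T_j\circ\dots\circ T_{i+1}\quad(i<j).
\]
The relations above give
\begin{equation}\label{eq:transfer}
L_j^\top(P\otimes I)L_j=T_{i,j}(L_i^\top PL_i),\qquad
T_{i,j}(\Sigma_i)=\Sigma_j,\qquad T_{i,j}^*(\Sigma_j)=\Sigma_i ,
\end{equation}
where $T^*$ is the adjoint. By the last identity, $T_{i,j}$ maps the orthogonal complement $\Sigma_i^\perp$ into $\Sigma_j^\perp$. Let $\lambda_{i,j}$ be the operator norm of this restriction, taken to be zero if $\Sigma_i^\perp=\{0\}$. It does not depend on the choice of the SVDs, and $\lambda_{i,k}\le\lambda_{i,j}\lambda_{j,k}$.

\begin{lemma}\label{lem:minor}
Let $i<j$ and $c\in[0,1]$. If $\cC(P,Q)\ge c\,\cC(P,I)\,\cC(I,Q)$ for all $P\succeq0$ on the modes $1,\dots,i$ and all $Q\succeq0$ on the modes $j+1,\dots,d$, then $\lambda_{i,j}\le1-c$. In particular, $\lambda_{i,j}\le1$ always holds.
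\end{lemma}
\begin{proof}
Put $T(Z):=T_{i,j}(Z)-c\langle\Sigma_i,Z\rangle\Sigma_j$. By \eqref{eq:transfer},
\[
\big\langle T(L_i^\top PL_i),R_j^\top QR_j\big\rangle=\cC(P,Q)-c\,\cC(P,I)\,\cC(I,Q)\ge0 .
\]
Since $L_i$ and $R_j$ have full column rank, $L_i^\top PL_i$ and $R_j^\top QR_j$ range over all positive semidefinite matrices. Hence $T$ preserves positive semidefiniteness. Moreover, $T(\Sigma_i)=(1-c)\Sigma_j$ and $T^*(\Sigma_j)=(1-c)\Sigma_i$. By Lemma~\ref{lem:perron}, the norm of $T$ is at most $1-c$, and $T=T_{i,j}$ on $\Sigma_i^\perp$.
\end{proof}

\begin{definition}[Correlation length]
For $1\le\ell\le d-2$, let $\lambda_\ell:=\max_{1\le i\le d-1-\ell}\lambda_{i,i+\ell}$, and let $\lambda_{d-1}:=0$. With the convention $\ell/0=\infty$, the correlation length of $A$ is
\[
\xi:=\min_{1\le\ell\le d-1}\frac{\ell}{1-\lambda_\ell}\ \in[1,d-1].
\]
\end{definition}

Each $\lambda_{i,j}$ is the norm of an explicit matrix with at most $(r_j')^2$ rows and $(r_i')^2$ columns. Thus $\xi$ can be computed in polynomial time.

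\subsection{Approximate projections}

A sequence of orthogonal projectors $\Pi_i$ on $\R^{n_1\cdots n_i}$ is called \emph{admissible} if
\[
\Pi_0=1,\qquad \Pi_i\preceq\Pi_{i-1}\otimes I,\qquad \rank\Pi_i\le r_i\qquad(i=1,\dots,d-1).
\]
Its \emph{masses} $m_i:=\|\Pi_iA^{<i>}\|^2$ are nonincreasing, with $m_0=1$. The tensor $(\Pi_{d-1}\otimes I)A$ is feasible for \eqref{eq:problem} and has squared error $1-m_{d-1}$. Conversely, for a feasible $X$, the projectors onto the column spaces of the $X^{<i>}$ are admissible, and $\|A-X\|^2\ge1-m_{d-1}$. Therefore, $F$ is the maximum of $m_{d-1}$ over all admissible sequences.

TT-rounding is the greedy admissible sequence: $\Pi_i$ projects onto the $r_i$ leading left singular vectors of $(\Pi_{i-1}\otimes I)A^{<i>}$, or onto the range of this matrix if its rank is smaller. Ties may be broken arbitrarily.

\begin{lemma}\label{lem:Z}
For an admissible sequence, the matrices $Z_i:=L_i^\top\Pi_iL_i$ satisfy
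\begin{align}
0\preceq Z_j&\preceq T_{i,j}(Z_i), & 0&\le i<j\le d-1,\label{eq:Z1}\\
m_i=\langle Z_i,\Sigma_i\rangle&\le\sqrt{p_i}\,\|Z_i\|, & 1&\le i\le d-1.\label{eq:Z2}
\end{align}
\end{lemma}
\begin{proof}
The first line follows from $\Pi_j\preceq\Pi_i\otimes I$ and \eqref{eq:transfer}. Next, $m_i=\tr(L_i^\top\Pi_iL_iR_i^\top R_i)=\langle Z_i,\Sigma_i\rangle$. Since $\rank Z_i\le r_i$, the Eckart--Young theorem for $\Sigma_i$ gives the last inequality.
\end{proof}

\section{Methodology}\label{sec:method}

We first bound the fidelity from above, which gives the quasi-optimality of TT-rounding. Two lower bounds follow, one for TT-rounding and one for a new rank reduction method. The section ends with exactly solvable examples.

\subsection{Strong converse}

\begin{theorem}\label{thm:converse}
For every unit tensor $A$, every $r$, and every $\ell\in\{1,\dots,d-1\}$,
\begin{equation}\label{eq:product}
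F^{\ell}\ \le\ \prod_{i=1}^{d-1}\big(1-(1-\lambda_\ell)\eps_i\big).
\end{equation}
In particular, $F\le e^{-S/\xi}$.
\end{theorem}
\begin{proof}
Take an admissible sequence with $m_{d-1}=F$. Since $F>0$, no $Z_i$ vanishes. Write $\lambda:=\lambda_\ell$ and $q_i:=1-(1-\lambda)\eps_i\ge p_i$. Let $c_i$ and $s_i$ be the cosine and the sine of the angle between $Z_i$ and $\Sigma_i$. By \eqref{eq:Z2}, $c_i^2\le p_i$, and thus
\[
c_i^2+\lambda s_i^2=\lambda+(1-\lambda)c_i^2\le q_i .
\]
Let $j=i+\ell\le d-1$. We use \eqref{eq:order} and \eqref{eq:Z1}, split $Z_i$ and $Z_j$ into their components along and orthogonal to $\Sigma_i$ and $\Sigma_j$, and apply the Cauchy--Schwarz inequality:
\[
\|Z_j\|^2\le\langle Z_j,T_{i,j}(Z_i)\rangle
\le(c_ic_j+\lambda s_is_j)\|Z_i\|\|Z_j\|
\le\sqrt{q_iq_j}\,\|Z_i\|\|Z_j\| .
\]
Hence $\|Z_{i+\ell}\|\le\sqrt{q_iq_{i+\ell}}\,\|Z_i\|$.

Let $i_1<\dots<i_t$ be the bonds in one residue class modulo $\ell$. Since $Z_{i_1}\preceq\Sigma_{i_1}$, \eqref{eq:order} and \eqref{eq:Z2} give $\|Z_{i_1}\|\le\sqrt{q_{i_1}}$. Consequently,
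\[
F\le m_{i_t}\le\sqrt{q_{i_t}}\,\|Z_{i_t}\|\le q_{i_1}\cdots q_{i_t}.
\]
Multiplying over the $\ell$ residue classes proves \eqref{eq:product}. The last claim follows from $1-x\le e^{-x}$ and the best choice of $\ell$.
\end{proof}

\begin{corollary}[Quasi-optimality of TT-rounding]\label{cor:quasi}
For every unit tensor $A$ and every $r$,
\[
\frac{\min(S,1)}{\xi+1}\ \le\ 1-F\ \le\ 1-\FTT\ \le\ \min(S,1).
\]
Thus the error of TT-rounding is at most $\sqrt{\xi+1}$ times the best error at the same rank.
\end{corollary}
\begin{proof}
Let $s:=\min(S,1)$. Theorem~\ref{thm:converse} and $e^{-x}\le1/(1+x)$ give $1-F\ge1-e^{-s/\xi}\ge s/(\xi+s)\ge s/(\xi+1)$. The other inequalities follow from \eqref{eq:classical}.
\end{proof}

The theorem also shows which ranks are needed for an error $\eta<1$. The condition $S\le\eta^2$ is sufficient, and the condition $S\le\xi\log(1/(1-\eta^2))$ is necessary, whichever algorithm is used.

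\subsection{Angle condition for TT-rounding}

The next theorem remains informative when $S$ is arbitrarily large. The difficulty is that each truncation acts on the part of $A$ that survived the previous ones. This part may be exponentially small, so its singular values have to be controlled relative to its own norm.

\begin{theorem}\label{thm:angle}
If $\bar\eps:=\max_i\eps_i\le1/(20\,\xi\log(55\xi))$, then
\[
\FTT\ \ge\ e^{-2S}\ \ge\ F^{2\xi}.
\]
In particular, the angle condition $\FTT\ge\omega^2F$ holds with $\omega=F^{\xi-1/2}$.
\end{theorem}
\begin{proof}
Let $\ell\le\xi$ attain the minimum in the definition of $\xi$. Let $w$ be the smallest multiple of $\ell$ with $w\ge\xi\log(20\xi)$. Then $w\le\xi\log(55\xi)\le16\xi^2$. Hence
\begin{equation}\label{eq:w}
w\bar\eps\le\frac1{20},\qquad
\lambda_{j,j+w}\le\lambda_\ell^{w/\ell}\le e^{-w/\xi}\le\frac1{20\xi}\le\frac1{5\sqrt w}
\quad(1\le j\le d-1-w).
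\end{equation}
For the greedy sequence, whose masses are positive, define
\[
\delta_i:=1-\frac{m_i}{m_{i-1}},\qquad
\chi_i:=\frac{\|Z_i-m_i\Sigma_i\|^2}{m_i^2},\qquad
\Delta_i:=\sum_{k=i-w+1}^{i}\delta_k ,
\]
with $m_k=1$ and $\delta_k=\chi_k=0$ for $k\le0$. Note that $Z_i-m_i\Sigma_i\in\Sigma_i^\perp$.

Let $E$ be the diagonal projector onto the coordinates beyond $r_i$, so that $\langle E\Sigma_i,\Sigma_i\rangle=\|E\Sigma_i\|^2=\eps_i$. The matrix $(\Pi_{i-1}\otimes I)L_i(I-E)R_i^\top$ has rank at most $r_i$, and the truncated SVD at step $i$ is at least as accurate. Thus, for $0\le j<i$,
\begin{align*}
m_{i-1}-m_i&\le\|(\Pi_{i-1}\otimes I)L_iER_i^\top\|^2\le\|(\Pi_j\otimes I)L_iER_i^\top\|^2\\
&=\langle T_{j,i}(Z_j),E\Sigma_i\rangle\le m_j\big(\eps_i+\lambda_{j,i}\sqrt{\eps_i\chi_j}\big).
\end{align*}
Furthermore, by \eqref{eq:order} and \eqref{eq:Z1},
\[
m_i^2(1+\chi_i)=\|Z_i\|^2\le\|T_{j,i}(Z_j)\|^2\le m_j^2(1+\lambda_{j,i}^2\chi_j).
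\]
Taking $j=\max(i-w,0)$ and using \eqref{eq:w}, we obtain
\begin{equation}\label{eq:rec}
\delta_i\le\frac{m_{i-w}}{m_{i-1}}\Big(\eps_i+\sqrt{\frac{\eps_i\chi_{i-w}}{25w}}\Big),\qquad
1+\chi_i\le\frac{m_{i-w}^2}{m_i^2}\Big(1+\frac{\chi_{i-w}}{25}\Big).
\end{equation}

We show by induction that $\delta_i\le2\bar\eps$ and $\chi_i\le6w\bar\eps$. If this holds before index $i$, then $m_{i-1}/m_{i-w}\ge1-2w\bar\eps\ge9/10$, and
\begin{equation}\label{eq:delta}
\delta_i\le\frac{10}9\Big(\eps_i+\sqrt{\frac{\eps_i\chi_{i-w}}{25w}}\Big)
\le\frac{10}9\Big(1+\frac{\sqrt6}5\Big)\bar\eps\le2\bar\eps .
\end{equation}
Therefore $\Delta_i\le2w\bar\eps\le1/10$, and $m_{i-w}^2/m_i^2\le(1-\Delta_i)^{-2}\le1+2.4\Delta_i\le1.24$. The second inequality in \eqref{eq:rec} now gives
\begin{equation}\label{eq:chi}
\chi_i\le2.4\,\Delta_i+0.05\,\chi_{i-w}\le6w\bar\eps ,
\end{equation}
which completes the induction.

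Let $D:=\sum_{i=1}^{d-1}\delta_i$. Summing the first inequality in \eqref{eq:chi} gives $0.95\sum_i\chi_i\le2.4\,wD$, so $\sum_i\chi_i\le\frac{25}9wD$. Summing the first inequality in \eqref{eq:delta} and applying the Cauchy--Schwarz inequality then yields
\[
D\le\frac{10}9\Big(S+\frac{\sqrt{SD}}3\Big)\le\frac{10}{54}(7S+D),
\]
that is, $D\le\frac{35}{22}S$. Since $\delta_i\le1/10$,
\[
\log(1/\FTT)=-\sum_i\log(1-\delta_i)\le\tfrac{10}9D\le2S .
\]
Finally, $e^{-2S}\ge F^{2\xi}$ by Theorem~\ref{thm:converse}.
\end{proof}

\subsection{Rank reduction for arbitrary tensors}

Without an assumption as in Theorem~\ref{thm:angle}, $F$ can be arbitrarily small while $S\le1$; see Section~\ref{sec:examples}. We now give a lower bound that needs no assumption.

Split the indices $1,\dots,r_i'$ into consecutive blocks of size $r_i$, the last of which may be shorter. Let $E_{i,b}$ be the diagonal projector onto block $b$, and define
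\[
\mu_{i,b}:=\|E_{i,b}\Sigma_i\|^2,\qquad
H_i:=\sum_b\mu_{i,b}\log\frac1{\mu_{i,b}},\qquad H:=\sum_{i=1}^{d-1}H_i .
\]
For every choice $\mathbf b=(b_1,\dots,b_{d-1})$ of blocks, the tensor
\[
A_{\mathbf b}(a_1,\dots,a_d):=B_1(a_1)E_{1,b_1}B_2(a_2)\cdots E_{d-1,b_{d-1}}B_d(a_d)
\]
has TT-rank at most $r$. Algorithm~\ref{alg} selects one of these tensors by means of the partial sums
\[
u(b_1,\dots,b_k):=\sum_{b_{k+1},\dots,b_{d-1}}\langle A,A_{\mathbf b}\rangle^2,\qquad
v(b_1,\dots,b_k):=\sum_{b_{k+1},\dots,b_{d-1}}\|A_{\mathbf b}\|^2 .
\]

\begin{algorithm}[h]
\caption{Rank reduction by selection of blocks of singular values.}\label{alg}
\begin{algorithmic}[1]
\Require the balanced TTD of $A$ and the target rank $r$
\For{$k=1,\dots,d-1$}
\State choose $b_k$ with $v(b_1,\dots,b_k)>0$ that maximizes $u(b_1,\dots,b_k)/v(b_1,\dots,b_k)$;
\EndFor
\Ensure $X=\langle A,A_{\mathbf b}\rangle A_{\mathbf b}/\|A_{\mathbf b}\|^2$
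\end{algorithmic}
\end{algorithm}

The proof uses the relative entropy $\mathcal D(\psi\|\varrho):=\tr(\psi\log\psi)-\tr(\psi\log\varrho)$ of matrices $\psi\succeq0$ and $\varrho\succ0$ of trace one. If $\cP(M)=\sum_bQ_bMQ_b$, where the $Q_b$ are orthogonal projectors with sum $I$, then \cite{Lin}
\begin{equation}\label{eq:DPI}
\mathcal D(\cP(\psi)\|\cP(\varrho))\le\mathcal D(\psi\|\varrho).
\end{equation}

\begin{theorem}\label{thm:entropy}
For every unit tensor $A$ and every $r$, Algorithm~\ref{alg} runs in time polynomial in $d$, $\max_in_i$ and $\max_ir_i'$. Its output has TT-rank at most $r$ and satisfies
\[
F\ \ge\ \langle A,X\rangle=\|X\|^2\ \ge\ e^{-H}\ \ge\ \prod_{i=1}^{d-1}\Big(1+\frac{\|A^{<i>}\|_*}{\sqrt{r_i}}\Big)^{-2}.
\]
\end{theorem}
\begin{proof}
We regard tensors as vectors in $\R^N$, where $N=n_1\cdots n_d$. Let $Q_{i,b}:=U_iE_{i,b}U_i^\top\otimes I$ and $Q_{i,0}:=(I-U_iU_i^\top)\otimes I$. For fixed $i$, these are orthogonal projectors with sum $I$. Let $\cP_i$ be the corresponding map in \eqref{eq:DPI}.

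If $Y^{<i>}=L_iM$ for some matrix $M$, then $Q_{i,0}Y=0$ and $(Q_{i,b}Y)^{<i>}=L_iE_{i,b}M$. Inserting projectors at bonds to the right of $i$ preserves this form. Hence $A_{\mathbf b}=Q_{1,b_1}\cdots Q_{d-1,b_{d-1}}A$, and this product vanishes if some $b_i=0$. With $\psi:=AA^\top$, it follows that
\begin{equation}\label{eq:mixture}
\cP_1\circ\dots\circ\cP_{d-1}(\psi)=\sum_{\mathbf b}A_{\mathbf b}A_{\mathbf b}^\top .
\end{equation}
Taking traces gives $\sum_{\mathbf b}\|A_{\mathbf b}\|^2=1$.

Fix $t\in(0,1)$, and put $\varrho_d:=(1-t)\psi+tI/N$ and $\varrho_i:=\cP_i(\varrho_{i+1})$. These matrices are positive definite with trace one. The matrix $\log\varrho_i$ commutes with every $Q_{i,b}$, and the nonzero eigenvalues of $\cP_i(\psi)$ are the $\mu_{i,b}$. Since $\tr(\psi\log\psi)=0$, \eqref{eq:DPI} gives
\[
\mathcal D(\psi\|\varrho_i)=-\tr\big(\cP_i(\psi)\log\varrho_i\big)
=H_i+\mathcal D\big(\cP_i(\psi)\|\cP_i(\varrho_{i+1})\big)
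\le H_i+\mathcal D(\psi\|\varrho_{i+1}).
\]
Moreover, $\mathcal D(\psi\|\varrho_d)\le-\log(1-t)$. By Jensen's inequality in an eigenbasis of $\varrho_1$,
\[
\langle A,\varrho_1A\rangle\ge\exp\langle A,(\log\varrho_1)A\rangle=e^{-\mathcal D(\psi\|\varrho_1)}\ge(1-t)e^{-H}.
\]
Letting $t\to0$ and using \eqref{eq:mixture}, we obtain $\sum_{\mathbf b}\langle A,A_{\mathbf b}\rangle^2\ge e^{-H}$.

Thus $u/v\ge e^{-H}$ before any block is chosen. Both $u$ and $v$ are additive over the next block, and $v=0$ implies $u=0$. The ratio therefore never decreases in Algorithm~\ref{alg}, and its final value is $\langle A,X\rangle=\|X\|^2$.

For the running time, put $M_k(b):=\sum_aB_k(a)\otimes(B_k(a)E_{k,b})$, with $b_d=1$ and $E_{d,1}=1$. Then
\[
\langle A,A_{\mathbf b}\rangle^2=\big(M_1(b_1)\otimes M_1(b_1)\big)\cdots\big(M_d(b_d)\otimes M_d(b_d)\big).
\]
Each block index occurs in only one factor, so $u$ is a product of $d$ matrices of size at most $\max_i(r_i')^4$. The same argument applies to $v$.

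Lastly, Jensen's inequality gives $H_i\le2\log\sum_b\sqrt{\mu_{i,b}}$. Every singular value in block $b+1$ is at most the mean of those in block $b$. Hence $\sqrt{\mu_{i,b+1}}\le\tr(E_{i,b}\Sigma_i)/\sqrt{r_i}$, and $\sum_b\sqrt{\mu_{i,b}}\le1+\|A^{<i>}\|_*/\sqrt{r_i}$.
\end{proof}

Algorithm~\ref{alg} thus satisfies the angle condition with $\omega^2=e^{-H}$. For comparison with \eqref{eq:VVB}, the factor $e^{-H_i}$ is always at least $1/\lceil r_i'/r_i\rceil$. For fixed $r_i'$ it tends to one as $\eps_i\to0$, and the last bound in the theorem does not involve $r'$.

\subsection{Examples}\label{sec:examples}

Let $x_1,\dots,x_{d-1}$ be a finite Markov chain, not necessarily homogeneous, and let $x_0$ and $x_d$ be constant. Let $\pi_i$ be the distribution of $x_i$, with states of probability zero removed. The \emph{path tensor} of the chain has the pairs $(x_{k-1},x_k)$ as indices of mode $k$. An entry is the square root of the probability of the path if the pairs fit together, and zero otherwise.

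\begin{lemma}\label{lem:path}
For a path tensor, the squared singular values at bond $i$ are the numbers $\pi_i(y)$, and
\[
F=\max_{|J_i|\le r_i}\Pr(x_i\in J_i\text{ for all }i).
\]
If there is no tie at the cut-off, TT-rounding keeps at each bond the $r_i$ states that carry the most probability among the paths kept so far.
\end{lemma}
\begin{proof}
The $i$th unfolding is a sum of rank-one matrices on disjoint rows and columns, one for each state of $x_i$. This remains true after the paths through some states at earlier bonds are erased. The first and the last claim follow. Erasing the paths that leave the sets $J_i$ shows that $F$ is at least the stated maximum.

For the converse, the balanced factors are
\begin{equation}\label{eq:pathcores}
B_k(x,y)=\beta_k(x,y)\,e_xe_y^\top,\qquad
\beta_k(x,y)^2=\frac{\Pr(x_{k-1}=x,\ x_k=y)}{\sqrt{\pi_{k-1}(x)\pi_k(y)}}.
\end{equation}
For any admissible sequence, $Y_i:=T_i(Z_{i-1})$ is therefore diagonal. On the range of $Y_i$, the matrix $Y_i^{-1/2}Z_iY_i^{-1/2}$ lies between $0$ and $I$ and has rank at most $r_i$. Thus $Z_i(y,y)=\theta_i(y)Y_i(y,y)$, where $0\le\theta_i\le1$ and $\sum_y\theta_i(y)\le r_i$. By induction,
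\[
\sqrt{\pi_i(y)}\,Z_i(y,y)=\mathbb E\big[\theta_1(x_1)\cdots\theta_i(x_i)\mathbf 1_{x_i=y}\big].
\]
Hence $m_{d-1}=\mathbb E\prod_i\theta_i(x_i)$. This is linear in each $\theta_i$, so its maximum is attained at indicator functions of sets of size at most $r_i$.
\end{proof}

The first example concerns Theorem~\ref{thm:converse}. Take two states with distribution $(1-\eps,\eps)$, where $0<\eps<1/2$. At each step, the state is kept with probability $\lambda$ and drawn afresh otherwise. By \eqref{eq:pathcores}, $\lambda_1=\lambda$. For $r_i=1$, the path that stays in the first state gives
\[
F\ge(1-\eps)\big(1-(1-\lambda)\eps\big)^{d-2}.
\]
Thus \eqref{eq:product} with $\ell=1$ has the exact exponential rate for every $\lambda$.

The second example concerns TT-rounding. Take $\ell\ge2$ bonds, $r_i=2$ and $0<\eps<1/2$. With probability $\eps$, the chain stays in state $0$ throughout. Otherwise its states are independent, equal to $1$ with probability $1-\eps$ and to $2$ with probability $\eps$. TT-rounding discards state $2$ at every bond, whereas discarding state $0$ costs only $\eps$. Now form the outer product of $m$ copies, which has order $m(\ell+1)$. Any $\ell+1$ consecutive bonds include one of rank one, so $\xi\le\ell$. Furthermore,
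\[
\FTT=\big(\eps+(1-\eps)^{\ell+1}\big)^m,\qquad F\ge(1-\eps)^m .
\]
As $\eps\to0$, both $(1-\FTT)/(1-F)$ and $\log\FTT/\log F$ are at least $\ell-o(1)$. On the tensors with $\xi\le\ell$, the factor $\ell+1$ from Corollary~\ref{cor:quasi} and the exponent $2\ell$ from Theorem~\ref{thm:angle} can therefore not be lowered below $\ell$.

The last example concerns Theorem~\ref{thm:entropy}. Take $\ell\ge3$ bonds, $r_i=2$, and $x_i=\operatorname{sign}(i-t)$ with $t$ uniform on $\{1,\dots,\ell\}$. Three paths $t_1<t_2<t_3$ occupy three different states at bond $t_2$, so $F=2/\ell$. On the other hand, $\eps_i\le1/\ell$, $S\le1$ and $H\le1+\log\ell$. Hence the bound $e^{-H}$ is exact up to a factor $2e$, and $H$ cannot be replaced by a constant multiple of $S$. Since $\xi\le\ell$, the assumption of Theorem~\ref{thm:angle} cannot be weakened to $\bar\eps\le1/\xi$.

\section{Tensors with decaying correlations}\label{sec:classes}

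We now apply the bounds to three classes of tensors. The first two rely on the following observation. Suppose that, for two bonds $i<j$, there are nonnegative functions $g$ and $h$ and a number $\beta\ge1$ with
\begin{equation}\label{eq:factor}
g(P)h(Q)\le\cC(P,Q)\le\beta\,g(P)h(Q)\qquad\text{for all }P,Q\succeq0 .
\end{equation}
Since $\cC(I,I)=1$, applying this to the pairs $(P,Q)$, $(I,I)$, $(P,I)$ and $(I,Q)$ gives
\begin{equation}\label{eq:twosided}
\beta^{-2}\,\cC(P,I)\,\cC(I,Q)\le\cC(P,Q)\le\beta^2\,\cC(P,I)\,\cC(I,Q).
\end{equation}
By Lemma~\ref{lem:minor}, $\lambda_{i,j}\le1-\beta^{-2}$.

\subsection{Random tensor trains}

The synthetic tensors in \cite{VVB} have independent Gaussian factors. We additionally allow arbitrary matrices between the factors, so that decaying singular values are covered.

\begin{proposition}\label{prop:gauss}
For every $\gamma>1$ there is a constant $C_\gamma$ with the following property. Let $G_1,\dots,G_d$ be TT factors with bond dimensions at most $\bar r$ and independent standard normal entries. Let $\tau\in(0,1)$, and assume that $n_k\ge C_\gamma(\bar r+\log(d/\tau))$ for $2\le k\le d-1$. With probability at least $1-\tau$, every unit tensor of the form $A=G_1\cdot W_1\cdot G_2\cdots W_{d-1}\cdot G_d$, with arbitrary matrices $W_i$, has $\xi\le\gamma$ and satisfies, for every $r$,
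\[
\Big(\prod_ip_i\Big)^{\gamma}\le\FTT\le F\le\Big(\prod_ip_i\Big)^{1/\gamma},
\qquad 1-\FTT\le\gamma^2(1-F).
\]
\end{proposition}
\begin{proof}
Choose $\eta\in(0,1)$ such that $\beta:=(1+\eta)/(1-\eta)$ satisfies $\beta^4=\gamma$. Gaussian measurements have the restricted isometry property on rank-one matrices \cite[Theorem 2.3]{CP}. With a union bound over $k$, this gives, with probability at least $1-\tau$,
\[
(1-\eta)\|x\|^2\|y\|^2\le\frac1{n_k}\sum_a\big(x^\top G_k(a)y\big)^2\le(1+\eta)\|x\|^2\|y\|^2
\]
for all vectors $x,y$ and all $2\le k\le d-1$. For the bonds $k-1$ and $k$, we have $\cC(P,Q)=\sum_a\tr(G_k(a)^\top\hat PG_k(a)\hat Q)$, where $\hat P\succeq0$ and $\hat Q\succeq0$ are the contractions of $P$ and $Q$ with the factors to the left and to the right of $G_k$. Expanding $\hat P$ and $\hat Q$ in eigenvectors gives \eqref{eq:factor} with $g(P)=(1-\eta)n_k\tr\hat P$ and $h(Q)=\tr\hat Q$. Hence $\xi\le\beta^2\le\gamma$.

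Consider an admissible sequence with $m_{i-1}>0$, and put $M:=(\Pi_{i-1}\otimes I)A^{<i>}$. For $i\ge2$, apply \eqref{eq:twosided} with $P=\Pi_{i-1}$ and $Q=yy^\top$. By the min--max principle, the $j$th squared singular value of $M$ is within a factor $\beta^2$ of $m_{i-1}\sigma_{i,j}^2$. For $i=1$ this is trivial. The fraction $q$ of $\|M\|^2$ in the $r_i$ leading singular values therefore satisfies
\[
p_i^{-1/\gamma}\le1+\frac{\eps_i}{\gamma p_i}\le\frac1q\le1+\frac{\gamma\eps_i}{p_i}\le p_i^{-\gamma},
\]
where the outer inequalities are Bernoulli's. Now $m_i\le q\,m_{i-1}$, with equality for TT-rounding. This proves the bounds on $F$ and $\FTT$. They imply $\FTT\ge F^{\gamma^2}\ge1-\gamma^2(1-F)$.
\end{proof}

\subsection{Functions with nearest-neighbor interactions}

The next class contains the samples of $\exp(-\sum_k\phi_k(x_k,x_{k+1}))$ on any product grid, for uniformly bounded functions $\phi_k$.

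\begin{proposition}
Let $A(a_1,\dots,a_d)$ be proportional to $\prod_{k=1}^{d-1}\Phi_k(a_k,a_{k+1})$, where all entries of the matrices $\Phi_k$ lie in $[1,\kappa]$. Then $\xi\le2\kappa^4$, for every order and all mode sizes.
\end{proposition}
\begin{proof}
Consider the bonds $i$ and $i+2$. The slice of $A$ with $a_{i+1}=x$ and $a_{i+2}=y$ has the form $\Phi_{i+1}(x,y)\,u_x\otimes v_y$. Thus
\[
\cC(P,Q)=\sum_{x,y}\Phi_{i+1}(x,y)^2\,(u_x^\top Pu_x)(v_y^\top Qv_y),
\]
and \eqref{eq:factor} holds with $\beta=\kappa^2$. Hence $\lambda_2\le1-\kappa^{-4}$.
\end{proof}

\subsection{Exponential clustering}\label{sec:cluster}

The correlation length is sensitive to components of very small norm. For instance, the first example of Section~\ref{sec:examples} with $\lambda=1$ has $\xi=d-1$ for every $\eps>0$. The following theorem assumes only that correlations decay in absolute terms, at the cost of a logarithmic factor.

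\begin{theorem}\label{thm:cluster}
Let $K,\zeta\ge1$. Assume that, for all bonds $i<j$ and all orthogonal projectors $P$ on the modes $1,\dots,i$ and $Q$ on the modes $j+1,\dots,d$,
\begin{equation}\label{eq:cluster}
\cC(P,Q)\le\cC(P,I)\,\cC(I,Q)+Ke^{-(j-i)/\zeta}.
\end{equation}
Let $s:=\min(S,1)>0$ and $w:=\lceil\zeta\log(8Kd/s)\rceil$. Then
\[
F\le e^{-S/(12w)},\qquad 1-\FTT\le(12w+1)(1-F).
\]
\end{theorem}
\begin{proof}
For a set $J$ of bonds, let $F(J)$ be the maximum of $\langle A,X\rangle^2$ over the unit tensors with $\rank X^{<i>}\le r_i$ for $i\in J$. It does not increase when $J$ is enlarged, and $F(\{i\})=p_i$. We call $S(J):=\sum_{i\in J}\eps_i$ the weight of $J$. If $i=\max J<j=\min J'$, then
\begin{equation}\label{eq:submult}
F(J\cup J')\le F(J)F(J')+Ke^{-(j-i)/\zeta}.
\end{equation}
Indeed, let $X$ attain $F(J\cup J')$. Let $P$ project onto the column space of $X^{<i>}$ and $Q$ onto the row space of $X^{<j>}$. Since $(P\otimes I\otimes Q)X=X$, we have $\langle A,X\rangle^2\le\cC(P,Q)$. For $k\le i$, the column space of the $k$th unfolding of $(P\otimes I)A$ lies in that of $X^{<k>}$. Hence $\cC(P,I)\le F(J)$, and likewise $\cC(I,Q)\le F(J')$. Now \eqref{eq:submult} follows from \eqref{eq:cluster}.

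Within any set $J$, some residue class modulo $w$ has weight at least $S(J)/w$. Adding its bonds one at a time uses \eqref{eq:submult} at most $d/w$ times, so
\begin{equation}\label{eq:base}
F(J)\le e^{-S(J)/w}+\frac dwKe^{-w/\zeta}\le e^{-S(J)/w}+\frac{s}{8w}.
\end{equation}
If $x:=S/w\le3$, then $e^{-x}\le1-0.3x$, and \eqref{eq:base} gives $F\le1-0.3x+x/8\le e^{-x/12}$.

Now let $S>3w$, and define
\[
f_k:=\tfrac12e^{-2^k},\qquad \ell_k:=\big\lceil\zeta(2^{k+1}+\log(4K))\big\rceil,\qquad
t_0:=3w,\qquad t_{k+1}:=2t_k+\ell_k .
\]
We claim that every interval $J$ of bonds with $S(J)\ge t_k$ has $F(J)\le f_k$. For $k=0$, this follows from \eqref{eq:base} and $e^{-3}+1/8\le f_0$. Take an interval of weight at least $t_{k+1}$. Its shortest initial segment of weight at least $t_k$ has weight at most $t_k+1$. After this segment and the next $\ell_k-1$ bonds are removed, an interval of weight at least $t_k$ remains. By \eqref{eq:submult}, the whole interval has fidelity at most
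\[
f_k^2+Ke^{-\ell_k/\zeta}\le2f_k^2=f_{k+1},
\]
which proves the claim.

Since $\ell_k\le\zeta2^{k+1}+w$, we have $3w\,2^k\le t_k\le2^k(4w+\zeta k)$. Let $k$ be the largest index with $t_k\le S$. As $S\le d$, we have $2^{k+1}\le d$, and hence $\zeta(k+1)\le2w$. Therefore $S<t_{k+1}\le12w\,2^k$, and $F\le f_k\le e^{-S/(12w)}$. The second assertion follows as in Corollary~\ref{cor:quasi}.
\end{proof}

Let $\mathcal H=\sum_{k=1}^{d-1}h_k$, where $h_k$ is real symmetric, acts on the modes $k$ and $k+1$, and has spectral norm at most one. Assume that all mode sizes equal $n$, and that the smallest eigenvalue of $\mathcal H$ is simple and at distance at least $\Gamma>0$ from the others. Let $A$ be a corresponding unit eigenvector. We use two known results, whose constants depend only on $n$ and $\Gamma$. By the exponential clustering theorem, \eqref{eq:cluster} holds with $\zeta=O(1)$ and $K=O(d^2)$ \cite{HK,NS}. By the area law for the R\'enyi entropy of index $1/2$, $\|A^{<i>}\|_*=O(1)$ for all $i$ \cite{Hua}. Since $s\ge1-F$, Theorems~\ref{thm:entropy} and~\ref{thm:cluster} give the following result.

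\begin{corollary}
For such an eigenvector $A$, there is a constant $C$, depending only on $n$ and $\Gamma$, such that every $r$ with $F<1$ satisfies
\[
\exp\Big(-C\sum_{i=1}^{d-1}r_i^{-1/2}\Big)\le F\le e^{-S/\Lambda},\qquad
1-\FTT\le\Lambda(1-F),\qquad \Lambda:=C\log\frac{d}{1-F}.
\]
\end{corollary}

In particular, the fidelity per mode $F^{1/d}$ tends to one as $\min_ir_i\to\infty$, uniformly in $d$. At fixed ranks with $S$ proportional to $d$, the fidelity itself is at most $\exp(-c\,d/\log d)$ for some $c>0$.

\section{Conclusions}

The singular values discarded at the different bonds of a tensor train contribute additively to the best approximation error, up to a factor that is controlled by the correlation length. As a result, TT-rounding is quasi-optimal with constant $\sqrt{\xi+1}$. When each bond loses at most $1/(20\xi\log(55\xi))$, it also satisfies an angle condition that depends only on $\xi$ and the optimal angle. For arbitrary tensors, a selection of blocks of singular values achieves the fidelity $e^{-H}$ in polynomial time. Under exponential clustering alone, the strong converse and the quasi-optimality hold with a logarithmic loss. We do not know whether the factor $\log d$ in the exponent can be removed for ground states of gapped chains.

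\begin{thebibliography}{99}

\bibitem{AKS}
{\sc Ajtai, M., Koml\'os, J., and Szemer\'edi, E.}
Deterministic simulation in LOGSPACE.
In {\em Proceedings of the 19th ACM Symposium on Theory of Computing} (1987), pp.~132--140.

\bibitem{AFWZ}
{\sc Alon, N., Feige, U., Wigderson, A., and Zuckerman, D.}
Derandomized graph products.
{\em Computational Complexity 5} (1995), 60--75.

\bibitem{Bak}
{\sc Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R., and Tang, E.}
Learning the closest product state.
arXiv:2411.04283 (2024).

\bibitem{CLX}
{\sc Cai, J.-F., Li, J., and Xia, D.}
Provable tensor-train format tensor completion by Riemannian optimization.
{\em Journal of Machine Learning Research 23} (2022).

\bibitem{CP}
{\sc Cand\`es, E.~J., and Plan, Y.}
Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements.
{\em IEEE Transactions on Information Theory 57}, 4 (2011), 2342--2359.

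\bibitem{CC}
{\sc Cedillo Vayson de Pradenne, C., and Cotler, J.}
Proper agnostic learning of matrix product states and tree tensor networks.
arXiv:2609.30148 (2026).

\bibitem{DB}
{\sc Dalzell, A.~M., and Brand\~ao, F.~G.~S.~L.}
Locally accurate MPS approximations for ground states of one-dimensional gapped local Hamiltonians.
{\em Quantum 3} (2019), 187.

\bibitem{FG}
{\sc Fahrbach, M., and Ghadiri, M.}
A tight lower bound for the approximation guarantee of higher-order singular value decomposition.
arXiv:2508.06693 (2025).

\bibitem{HK}
{\sc Hastings, M.~B., and Koma, T.}
Spectral gap and exponential decay of correlations.
{\em Communications in Mathematical Physics 265} (2006), 781--804.

\bibitem{Hua}
{\sc Huang, Y.}
Area law in one dimension: degenerate ground states and R\'enyi entanglement entropy.
arXiv:1403.0327 (2014).

\bibitem{Lin}
{\sc Lindblad, G.}
Completely positive maps and entropy inequalities.
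{\em Communications in Mathematical Physics 40} (1975), 147--151.

\bibitem{MWZ}
{\sc Mahankali, A.~V., Woodruff, D.~P., and Zhang, Z.}
Near-linear time and fixed-parameter tractable algorithms for tensor decompositions.
arXiv:2207.07417 (2022).

\bibitem{MPR}
{\sc Merlev\`ede, F., Peligrad, M., and Rio, E.}
Bernstein inequality and moderate deviations under strong mixing conditions.
In {\em High Dimensional Probability V} (2009), Institute of Mathematical Statistics, pp.~273--292.

\bibitem{NS}
{\sc Nachtergaele, B., and Sims, R.}
Locality estimates for quantum spin systems.
In {\em New Trends in Mathematical Physics} (2009), Springer, pp.~591--614.

\bibitem{Ose}
{\sc Oseledets, I.~V.}
Tensor-train decomposition.
{\em SIAM Journal on Scientific Computing 33}, 5 (2011), 2295--2317.

\bibitem{PV}
{\sc Plenio, M.~B., and Vedral, V.}
Bounds on relative entropy of entanglement for multi-party systems.
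{\em Journal of Physics A 34} (2001), 6997--7002.

\bibitem{Tem}
{\sc Temme, K., Kastoryano, M.~J., Ruskai, M.~B., Wolf, M.~M., and Verstraete, F.}
The $\chi^2$-divergence and mixing times of quantum Markov processes.
{\em Journal of Mathematical Physics 51} (2010), 122201.

\bibitem{VVB}
{\sc Vermeylen, C., and Van Barel, M.}
A Riemannian rank-adaptive method for higher-order tensor completion in the tensor-train format.
arXiv:2402.12182 (2024).

\bibitem{VC}
{\sc Verstraete, F., and Cirac, J.~I.}
Matrix product states represent ground states faithfully.
{\em Physical Review B 73} (2006), 094423.

\bibitem{Vid}
{\sc Vidal, G.}
Efficient classical simulation of slightly entangled quantum computations.
{\em Physical Review Letters 91} (2003), 147902.

\end{thebibliography}

\appendix

\section{Positive maps}

The proof of Lemma~\ref{lem:minor} uses a standard argument of Perron--Frobenius type, which is included for completeness.

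\begin{lemma}\label{lem:perron}
Let $T$ be a linear map between two spaces of symmetric matrices that preserves positive semidefiniteness. If $T(\Sigma)=c\Sigma'$ and $T^*(\Sigma')=c\Sigma$, where $\Sigma\succ0$ and $c\ge0$, then $\|T(Z)\|\le c\|Z\|$ for every symmetric $Z$.
\end{lemma}
\begin{proof}
The positive semidefinite cone is self-dual, so $T^*$ and $T^*T$ also preserve it. Let $Z$ be an eigenvector of $T^*T$ for its largest eigenvalue $\nu$, and choose $t$ with $-t\Sigma\preceq Z\preceq t\Sigma$. Applying $(T^*T)^k$ gives
\[
-tc^{2k}\Sigma\preceq\nu^kZ\preceq tc^{2k}\Sigma\qquad\text{for all }k\ge1 .
\]
Since $Z\ne0$, this forces $\nu\le c^2$.
\end{proof}

\end{document}
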